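\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Majority Twist Makes Quantum Reed-Muller Codes Universal for Pauli Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum Reed-Muller (RM) code with two equal component codes attains the hashing bound on a range of Pauli channels, but under pure dephasing it corrects only half of the error entropy that the bound allows. We show that one layer of single-qubit gates removes this loss. Index the $2^m$ qubits by binary strings, with $m$ odd, and permute $X,Y,Z$ cyclically on the qubits whose index has a majority of ones. At any limiting rate $R\in[0,1)$, and under optimal channel-aware decoding, the fidelity of these codes tends to $1$ on every Pauli channel with hashing bound above $R$, and to $0$ on every Pauli channel with hashing bound below $R$. More generally, we determine the threshold of every single-qubit Clifford twist of these codes, show that degeneracy never improves it, and characterize the universal twists. We also treat two-user multiple access channels with correlated additive binary noise. There, one explicit interleaver lets two RM codes achieve every interior point of the capacity region, unless the noise law is invariant under flipping both bits, in which case no interleaver works.
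\end{abstract}

\section{Introduction}

\subsection{Reed-Muller Codes}

The code $RM(r,m)$ is the space of Boolean functions of degree at most $r$ on $\F_2^m$. RM codes achieve capacity on the erasure channel~\cite{kudekar} and on binary memoryless symmetric channels, for both the bit~\cite{reeves} and the block~\cite{as} error probability. Pfister~\cite{pfister} recently gave a short proof of the block result by combining the camellia boosting of~\cite{camellia} with Finner's inequality. These proofs use a transitive symmetry group shared by the code and the noise.

Abdelhadi, Sandon, Abbe and Urbanke~\cite{asau} studied a pair of RM codes under correlated additive noise. This multiple access channel, the Q-MAC, also models a Pauli channel. They found that the nesting of the two codes cuts a piece out of the capacity region, and that one quantum RM code is nevertheless optimal for a continuum of Pauli channels. They proposed several ways to reduce the overlap of the codes, and cautioned that all except time sharing are likely to break the CSS condition.

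\subsection{Contributions -- Executive Summary}

We ask whether this partial universality can be made complete by changing only the basis of each qubit, and if so by which changes. We call such a change a \emph{twist}. A twist preserves commutation, so the CSS condition is no obstacle.

The answer is governed by algebraic immunity, a notion from the design of stream ciphers. Take the quantum RM code with equal components and $m$ odd. Apply the Clifford gate $X\to Y\to Z\to X$ on the support of a Boolean function of maximum algebraic immunity, such as majority. The threshold then equals the hashing bound on all Pauli channels at once (Theorem~\ref{thm:maj}). By contrast, a twist of degree $o(\sqrt m)$, such as a checkerboard pattern, leaves the threshold unchanged (Corollary~\ref{cor:low}). Both facts come from a threshold formula for arbitrary twists (Theorem~\ref{thm:threshold}) and a characterization of the universal ones (Theorem~\ref{thm:eff}).

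Two separate users cannot apply a twist, because it mixes their symbols. For them we give an explicit permutation of one code that removes the overlap constraint, on every Q-MAC whose noise law is not invariant under flipping both bits (Theorem~\ref{thm:mac}). This settles an option that~\cite{asau} lists without analysis.

Throughout, it is the code that is universal. The decoder knows the channel and is not claimed to be efficient.

\subsection{Quantum Codes and Channels}

Label the Pauli operators $I,X,Y,Z$ by the elements $(0,0),(1,0),(1,1),(0,1)$ of $G=\F_2^2$. A Pauli channel is a distribution $P$ on $G$, applied independently to each qubit. Its hashing bound $1-H(P)$ is achieved by random stabilizer codes~\cite{bennett}. A stabilizer is a subspace $S\subseteq G^n$ contained in its symplectic complement $S^\perp$. The decoder sees the syndrome $\bm\Delta+S^\perp$ of the error $\bm\Delta$ and has to find $\bm\Delta+S$. We write $F$ for the optimal success probability, which is also the optimal entanglement fidelity~\cite[Prop.~3.1]{tomamichel}.

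Since only $\bm\Delta+S$ is needed, degenerate codes can beat the hashing bound~\cite{dss}. Lyu and He~\cite{lyu} rule this out for stabilizer codes in explicit low-noise regions, and Tomamichel~\cite{tomamichel} proves a strong converse at the regularized stabilizer capacity. Our converse concerns twisted RM codes only, but it holds on every Pauli channel and at the code's own threshold.

\subsection{Quantum Codes based on RM Codes}

Quantum RM codes go back to~\cite{steane}. For $\Delta_0\sim P$ and a subspace $W\subseteq G$, let
\[
h(W)=H[\Delta_0\mid\Delta_0+W].
\]
Let $L_X,L_Y,L_Z$ be the three lines of $G$, and let $h_*$ be the largest value of $h$ on a line. For equal components and quantum rate $R$, the achievable region of~\cite{asau} reads
\begin{equation}\label{eq:old}
R<1-\max\{H(P),\,2h_*\}.
\end{equation}
Under pure dephasing $h_*=H(P)$, so a factor of two is lost. At the rate $R=0.6$ plotted in~\cite{asau}, the condition allows dephasing probabilities up to about $3.1\%$. The majority twist raises this to about $7.9\%$, with no loss on any other channel.

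Twists are known as Clifford deformations in the study of surface and LDPC codes under biased noise~\cite{xzzx,dua,das}. Those works concern codes of vanishing rate, and their comparisons with the hashing bound at finite bias are numerical.

\section{Definitions}

\subsection{Patterns and the Q-MAC}

Let $\Omega=\F_2^m$ and $n=2^m$. A \emph{code} is an $\F_2$-subspace $C\subseteq G^\Omega$. A uniform codeword $\bm X$ is received as $\bm Y=\bm X+\bm\Delta$, where the $\Delta_u$, $u\in\Omega$, are independent of each other and of $\bm X$. The Q-MAC is the case in which $C=C_1\times C_2$ and every $\Delta_u$ has law $P$. Given $\bm\Delta$, the word $\bm Y$ is uniform on $\bm\Delta+C$. Recovering $\bm X$ from $\bm Y$ is therefore equivalent to recovering $\bm\Delta$ from $\bm\Delta+C$.

For distinct lines $L,L'$ we have
\begin{equation}\label{eq:sub}
h(L)+h(L')\le h(G)=H(P).
\end{equation}
Indeed, the two cosets together determine $\Delta_0$, so $h(L')\le H[\Delta_0+L]=H(P)-h(L)$.

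\begin{definition}(Pattern)
A pattern is a subspace $V=\bigoplus_{u\in\Omega}V_u$ with each $V_u$ a subspace of $G$. Its entropy and its rank with respect to $C$ are
\begin{align*}
\cH(V)&=H[\bm\Delta\mid\bm\Delta+V],\\
\rho_C(V)&=\dim V-\dim(C\cap V).
\end{align*}
For $B\subseteq\Omega$, the pattern $W^B$ equals $W$ on $B$ and $0$ elsewhere.
\end{definition}

A pattern describes what is still unknown about the error, and its rank counts the syndrome bits that bear on it. If all $\Delta_u$ have law $P$, then $\cH(V)=\sum_u h(V_u)$.

\subsection{Twisted quantum RM codes}

Let $\cR(s)=RM(s,m)\times RM(s,m)\subseteq G^\Omega$, with $\cR(-1)=0$, and put $\sigma_s=\dim\cR(s)/n$. Then $\cR(s)^\perp=\cR(m-1-s)$, and $\binom mj\le n/\sqrt m$ gives
\begin{equation}\label{eq:step}
0\le\sigma_{s+1}-\sigma_s\le 2/\sqrt m.
\end{equation}
In all quantum statements $m$ is odd and $s_0=(m-1)/2$. Thus $\sigma_{s_0}=1$ and $\cR(s_0)^\perp=\cR(s_0)$.

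\begin{definition}(Twisted code)
A twist is a family $g=(g_u)_{u\in\Omega}$ of elements of $GL_2(\F_2)$, acting coordinatewise on $G^\Omega$. For $0\le s<s_0$, the code $Q_g(s)$ has stabilizer $g\cR(s)$ and rate $1-\sigma_s$.
\end{definition}

The elements of $GL_2(\F_2)$ are the actions of single-qubit Clifford gates on $G$, and they preserve the symplectic form. For $0\le s\le m$, write $\rho_s(V)$ for $\rho_C(V)$ with $C=g\cR(m-1-s)$. This is the rank of the symplectic pairing between $V$ and $g\cR(s)$, so it is nondecreasing in $V$. Lemma~\ref{lem:rank} shows that it is positive for $V\ne0$.

\begin{definition}(Load and efficiency)
The load of a Pauli channel on $Q_g(s)$, and the efficiency of $g$ at order $s$, are
\[
\Lambda=\max_{V\neq0}\frac{\cH(V)}{\rho_s(V)},\qquad
\beta_s=\min_{L,\;B\neq\emptyset}\frac{\rho_s(L^B)}{\sigma_s|B|},
\]
where $V$ ranges over patterns and $L$ over the three lines.
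\end{definition}

\begin{definition}(Universality)
A family of rate $R\in[0,1)$ is a sequence of codes $Q_g(s)$, with $g$ and $s$ depending on $m\to\infty$, whose rates tend to $R$. It is universal if $F\to1$ on every Pauli channel with $R<1-H(P)$.
\end{definition}

\subsection{Contributions -- Extended Version}

Undoing the twist gives an ordinary pair of RM codes under noise whose law depends on the position. Transitivity is lost, so we cannot pass from an average coordinate to every coordinate. The proof has four parts.

\begin{itemize}
\item {\bf Bending and boosting, one bit at a time:} If rank exceeds entropy by a margin on every pattern, then some unknown bit can be guessed with nontrivial accuracy. We boost that guess, remove the bit from the pattern and repeat. Bending comes from~\cite{as,asau} and boosting from~\cite{camellia,pfister}. The repetition takes the place of symmetry.
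\item {\bf Removing degeneracy:} A decoder for the logical error yields a decoder for the whole error at a slightly lower rate.
\item {\bf Reduction to dephasing:} For every twist, the worst Pauli channel of a given entropy at most $1$ is supported on a line.
\item {\bf Reduction to one state:} Efficiency is smallest at $s=s_0$. There the stabilizer defines a single state, and efficiency $1$ is a linear-algebraic property that majority satisfies.
\end{itemize}

\section{Main Results}

\subsection{A necessary rank condition}

\begin{theorem}\label{thm:nec}
Let $C$ have minimum distance $d$. Suppose that $\cH(V)\ge\rho_C(V)+\gamma\dim V$ for some $\gamma>0$ and some pattern $V\ne0$. Then every decoder recovers $\bm X$ with probability at most $20/(\gamma^2d)+2^{-\gamma d/2}$.
\end{theorem}

\begin{proof}
Let $N=\dim V$. Since $\cH(V)\le N$, we have $C\cap V\ne0$, and hence $N\ge d$. Reveal $\bm\Delta+V$ to the decoder. The syndrome then takes at most $2^{\rho_C(V)}$ values, so an optimal deterministic decoder is correct on at most that many errors.

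The variable $\imath=-\log_2\Pr(\bm\Delta\mid\bm\Delta+V)$ has mean $\cH(V)$. It is a sum of at most $N$ independent terms, each with second moment at most $4\max_{0<p\le1}p\log_2^2p<5$. By Chebyshev's inequality, $\imath\le\cH(V)-\gamma N/2$ with probability at most $20/(\gamma^2N)$. The other correctly decoded errors have total conditional probability at most $2^{\rho_C(V)-\cH(V)+\gamma N/2}\le2^{-\gamma N/2}$.
\end{proof}

\subsection{A sufficient rank condition}

We use the read-$k$ tail bound~\cite[Thm.~1.1]{glss}. Suppose that $N$ events are functions of independent random variables, that each variable affects at most $k$ events, and that each event has probability at most $p$. Then at least $(p+\epsilon)N$ of the events occur with probability at most $\exp(-2\epsilon^2N/k)$.

\begin{theorem}\label{thm:suff}
Let $1\le t<m$ and $\gamma>0$, and let $C,C^+$ be codes for which the following hold:
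\begin{enumerate}
\item $1_K\cdot C\subseteq C^+$ for every affine subspace $K\subseteq\Omega$ of codimension $t$.
\item $\rho_{C^+}(V)\ge\cH(V)+\gamma\dim V$ for every pattern $V$.
\end{enumerate}
Then $\bm X\in C$ can be recovered from $\bm Y$ with error probability at most $2n\exp(-\gamma^22^t/18)$.
\end{theorem}

\begin{proof}
First, fix a pattern $V\neq0$. Let $\bm X'$ be uniform on $C^+\cap V$, let $\bm Y'=\bm X'+\bm\Delta$, and let $\bm Y'_{-u}$ omit coordinate $u$. The pair $(\bm Y'_{-u},\Delta_u)$ determines $\bm\Delta+V$, and $\Delta_u$ is independent of $(X'_u,\bm Y'_{-u})$. The chain rule therefore gives
\begin{align*}
\sum_uH[X'_u\mid\bm Y'_{-u}]&=\sum_uH[Y'_u\mid\bm Y'_{-u},\Delta_u]\\
&\le H[\bm Y'\mid\bm\Delta+V]\\
&\le\dim(C^+\cap V)+\cH(V)\\
&\le(1-\gamma)\dim V.
\end{align*}
So some $u$ with $d=\dim V_u\in\{1,2\}$ has $H[X'_u\mid\bm Y'_{-u}]\le(1-\gamma)d$.

For a linear functional $\lambda$ on $V_u$, let $b_\lambda=\E[(-1)^{\lambda(X'_u)}\mid\bm Y'_{-u}]$. The entropy of the posterior of $X'_u$ is at least its collision entropy, which is $d-\log_2\sum_\lambda b_\lambda^2$. By Jensen's inequality, $\sum_{\lambda\ne0}\E b_\lambda^2\ge2^{\gamma d}-1$. Hence some $\lambda\neq0$ has
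\[
\E|b_\lambda|\ge\E b_\lambda^2\ge\frac{\gamma d\ln2}{2^d-1}\ge\frac\gamma3.
\]
The MAP estimate of $\lambda(X'_u)$ from $\bm Y'_{-u}$, with ties broken by a fair coin, is thus correct with probability at least $1/2+\gamma/6$. Adding a word of $C^+\cap V$ to $\bm Y'$ translates the posterior by that word. So the same accuracy holds for each fixed $\bm X'\in C^+\cap V$.

Next, fix $\bm X\in C$ and suppose that the decoder is given $\bm X+V$. It can subtract a word of $C$ in this coset, so we may assume $\bm X\in C\cap V$. For each affine subspace $K\ni u$ of codimension $t$, form the word that equals $\bm Y$ on $K$ and consists of freshly sampled noise outside $K$. This word is distributed as $1_K\bm X+\bm\Delta$, and $1_K\bm X\in C^+\cap V$. The estimator above turns it into a vote for $\lambda(X_u)$ that is wrong with probability at most $1/2-\gamma/6$.

No vote uses $\Delta_u$. Every other $\Delta_v$ is used by a fraction $(2^{m-t}-1)/(2^m-1)\le2^{-t}$ of the votes. Each fresh sample or coin is used by one vote, and there are at least $2^t$ votes. By the read-$k$ bound, the majority vote fails with probability at most $\exp(-\gamma^22^t/18)$. When it succeeds, the decoder knows $\bm X+V'$, where $V'$ is obtained from $V$ by replacing $V_u$ with $\ker\lambda$.

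Finally, start from $V=G^\Omega$ and repeat $2n$ times. The sequence of patterns is deterministic. Define the failure event of each step using the true coset $\bm X+V$, so that no conditioning on the noise is involved. If none of these events occurs, the decoder finds $\bm X$. The union bound gives the claim.
\end{proof}

\subsection{Interleaved RM codes for multiple access channels}

Write $I(W)=\dim W-h(W)$. The capacity region of the Q-MAC is the closure of the pentagon
\begin{equation}\label{eq:pent}
R_1<I(L_X),\quad R_2<I(L_Z),\quad R_1+R_2<I(G).
\end{equation}
For linear codes, the rate of $C_1\cap C_2$ must in addition be at most $I(L_Y)$~\cite{asau}. This rate is $\min(R_1,R_2)$ for RM codes and $R_1R_2$ for the tensor codes proposed in~\cite{asau}. We bring it down to the least possible value $(R_1+R_2-1)^+$.

For large $m$, split the variables into blocks of sizes $b_j\in[2\log_2m,5\log_2m]$. Identify $\Omega$ with $\prod_j\F_{q_j}$, where $q_j=2^{b_j}$. Let $\pi$ be the involution that inverts every block, with $0^{-1}=0$. It depends on neither the rates nor the channel.

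\begin{theorem}\label{thm:mac}
Let $C_1=RM(r_1,m)$ and $C_2=\{f\circ\pi:f\in RM(r_2,m)\}$ have rates tending to $R_1$ and $R_2$. On every Q-MAC with $I(L_Y)>0$ that satisfies~\eqref{eq:pent}, both codewords can be recovered with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Let $t=\lfloor m^{1/3}\rfloor$ and $r_i^+=r_i+\lceil5t\log_2m\rceil$. Define $C^+$ like $C=C_1\times C_2$, with orders $r_i^+$. By~\eqref{eq:step}, the limiting rates are unchanged. If $K$ has codimension $t$, then $1_K$ and $1_K\circ\pi$ have degree at most $5t\log_2m$, so $1_KC\subseteq C^+$. By Theorem~\ref{thm:suff}, it suffices to find a constant $\gamma>0$ such that, for large $m$ and all patterns,
\begin{equation}\label{eq:goal}
\dim(C^+\cap V)\le\sum_uJ(V_u),
\end{equation}
where $J(W)=I(W)-\gamma\dim W$.

First, we split $\Omega$ into orbits. The group $\Gamma=\prod_j\F_{q_j}^*$ acts by multiplication and preserves $C^+$. Its orbits are the sets $O_A$ of points whose set of zero blocks is $A$. List them in order of nondecreasing $|A|$. Let $D_A=D_{A,1}\times D_{A,2}$ consist of the restrictions to $O_A$ of the words of $C^+$ that vanish on all earlier orbits. Filtering $C^+\cap V$ in the same way gives
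\begin{equation}\label{eq:filter}
\dim(C^+\cap V)\le\sum_A\dim(D_A\cap V|_{O_A}).
\end{equation}

Next, we describe $D_A$ through the cyclic form of RM codes~\cite{klp}. Extend scalars to a field containing every $\F_{q_j}$, which changes no dimension. On $\F_q$, put $e_0=1$, $e_a(z)=z^a$ for $0<a<q-1$, and $e_{q-1}=1_{\{0\}}$. For $a=(a_j)$, put $e_a=\prod_je_{a_j}$ and $A(a)=\{j:a_j=q_j-1\}$. The function $e_a$ vanishes on $O_A$ unless $A(a)\subseteq A$. Those with $A(a)=A$ restrict to the distinct characters of $O_A\cong\prod_{j\notin A}\F_{q_j}^*$. So the $e_a$ form a basis that is block triangular with respect to the orbits.

Let $w(a)$ be the total number of ones in the binary expansions of the $a_j$. Squaring is $\F_2$-linear, so $e_a$ has degree at most $w(a)$. By counting, the $e_a$ with $w(a)\le r$ span $RM(r,m)$. Also $e_a\circ\pi=e_{a^*}$, where $a_j^*=q_j-1-a_j$, except that $0$ and $q_j-1$ are fixed. By triangularity, $D_{A,1}$ and $D_{A,2}$ are spanned by the characters $e_a$ with $A(a)=A$ that satisfy, respectively,
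\begin{equation}\label{eq:events}
w(a)\le r_1^+\qquad\text{and}\qquad w(a^*)\le r_2^+.
\end{equation}

Draw $a$ uniformly subject to $A(a)=A$. Overwriting $a_j$ with $q_j-1$ cannot decrease $w(a)$ or $w(a^*)$. So the events~\eqref{eq:events} and their intersection are most likely when $A=\emptyset$. In that case, since $\sum_j1/q_j\le1/m$, the pair $(w(a),w(a^*))$ is within total variation $O(1/m)$ of $(w,m-w)$ with $w\sim\mathrm{Bin}(m,1/2)$. A lower tail and an upper tail of $w$ either are disjoint or cover all outcomes. Hence, uniformly in $A$,
\begin{align*}
\dim D_{A,i}&\le(R_i+o(1))|O_A|,\\
\dim(D_{A,1}\cap D_{A,2})&\le((R_1+R_2-1)^++o(1))|O_A|.
\end{align*}
We have $(R_1+R_2-1)^+<I(L_Y)$, because $I(L_Y)>0$ and $I(L_Y)\ge I(G)-1$. Together with~\eqref{eq:pent}, this shows that for a small constant $\gamma$ and large $m$, the function
\[
\Phi(V)=\dim(D_A\cap V)-\sum_{u\in O_A}J(V_u)
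\]
of patterns on $O_A$ is nonpositive on all five constant patterns.

Finally, $\dim(D_A\cap V)$ is supermodular in $V$, and $J$ is submodular by~\eqref{eq:sub}. Therefore
\[
\Phi(V+V')+\Phi(V\cap V')\ge\Phi(V)+\Phi(V').
\]
So the sum of all maximizers of $\Phi$ is a maximizer. It is $\Gamma$-invariant, and hence constant. Thus $\Phi\le0$ on all patterns, and~\eqref{eq:filter} gives~\eqref{eq:goal}.
\end{proof}

\begin{remark}
We have $I(L_Y)=0$ exactly when $P$ is invariant under adding $(1,1)$. The all-ones word lies in every permuted RM code, so on such a channel every interleaver has error probability at least $1/2$.
\end{remark}

\subsection{Thresholds of twisted codes on quantum Pauli channels}

We need two lemmas. The first adapts to patterns the leading-monomial argument of Nie and Wang~\cite[Thm.~4.1]{nw} for Hilbert functions of point sets.

\begin{lemma}\label{lem:rank}
For every twist and every pattern $V$, the ratio $\rho_s(V)/\sigma_s$ is nonincreasing in $0\le s\le m$. In particular, $\rho_s(V)\ge\frac12\sigma_s\dim V$.
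\end{lemma}

\begin{proof}
Replacing $V$ by $g^{-1}V$, we may assume that the twist is trivial. Then
\[
\rho_s(V)=\dim\cR(s)-\dim(\cR(s)\cap V^\perp).
\]
The space $V^\perp$ is a pattern, so it is closed under multiplication by Boolean functions.

Expand words in the terms $u^S\varepsilon_i$, where $u^S=\prod_{j\in S}u_j$ and $\varepsilon_1,\varepsilon_2$ is a basis of $G$. Order the terms by $|S|$, then by $\sum_{j\in S}2^j$, then by $i$. Call a term \emph{standard} if it is not the leading term of any word of $V^\perp$. By Gaussian elimination, $\rho_s(V)$ is the number of standard terms of degree at most $s$.

If $f$ has leading term $u^S\varepsilon_i$ and $j\notin S$, then $u_jf$ has leading term $u^{S\cup\{j\}}\varepsilon_i$. Indeed, terms without $u_j$ keep their relative order, and terms with $u_j$ keep their degree. So deleting a variable from a standard term gives a standard term. Deleting a random variable from a uniform term of degree $k+1$ gives a uniform term of degree $k$. The fraction $\theta_k$ of standard terms in degree $k$ is therefore nonincreasing. So is the weighted average
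\[
\frac{\rho_s(V)}{n\sigma_s}=\frac{\sum_{k\le s}\binom mk\theta_k}{\sum_{k\le s}\binom mk}.
\]
The last claim follows from $\rho_m(V)=\dim V$ and $\sigma_m=2$.
\end{proof}

The second lemma removes degeneracy. Its decoder peels off one degree at a time, as Reed's does~\cite{reed}.

\begin{lemma}\label{lem:deg}
Suppose that $Q_g(s)$ has $F\ge\delta>0$ on a Pauli channel. Let $r=m-1-s$ and $1\le t\le r$, with $2^t\ge2/\delta$. Then a word of $g\cR(r-t)$ can be recovered under the same noise with error probability at most $2n^2\exp(-\delta^22^t/8)$.
\end{lemma}

\begin{proof}
Apply $g^{-1}$ throughout. The noise coordinates remain independent. Let $M=\cR(r)/\cR(r-1)$. Given $\bm Y=\bm X+\bm\Delta$ with $\bm X\in\cR(r)$, the optimal quantum decoder returns some $\hat{\bm\Delta}$ with the syndrome of $\bm Y$. The class of $\bm Y+\hat{\bm\Delta}$ in $M$ is $[\bm X]+E$, where $E=[\bm\Delta+\hat{\bm\Delta}]$ depends only on the noise. Since $\cR(s)\subseteq\cR(r-1)$, we have $\Pr(E=0)\ge\delta$.

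The average of $\E(-1)^{\lambda(E)}$ over all functionals $\lambda$ on $M$ equals $\Pr(E=0)$. So at least a $\delta/2$ fraction of them satisfy $\E(-1)^{\lambda(E)}\ge\delta/2$. Their common kernel $U$ has $|U|\le2/\delta\le2^t$. Choose at most $2n$ of them whose common kernel is $U$.

Now let $\bm X\in\cR(d)$ with $d\le r-t$, and let $f$ be its part of degree exactly $d$. Fix a set $T$ of $r-d$ variables. For each of the $2^{r-d}\ge2^t$ subcubes $K$ obtained by fixing these variables, keep $\bm Y$ on $K$ and sample fresh noise elsewhere. The result is a noisy version of $1_K\bm X\in\cR(r)$, whose class in $M$ is $[u^Tf]$ for every $K$. The subcubes are disjoint, so the quantum decoder gives independent samples of $[u^Tf]+E$. Take a majority vote for each chosen functional. By Hoeffding's inequality, each vote fails with probability at most $\exp(-\delta^22^t/8)$. If none fails, we learn $[u^Tf]+U$ for every $T$.

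These cosets determine $f$. Otherwise, some nonzero homogeneous $f'$ of degree $d$ would have $[u^Tf']\in U$ for all $T$. Let $u^S\varepsilon_i$ be a term of $f'$. For sets $T,T'$ of size $r-d$ disjoint from $S$, the term $u^{S\cup T'}\varepsilon_i$ occurs in $u^Tf'$ exactly when $T=T'$. These classes $[u^Tf']$ are thus linearly independent. Since $1\le r-d<m-d$, we get
\[
\dim U\ge\binom{m-d}{r-d}\ge m-d>t,
\]
a contradiction.

Subtract $f$ from $\bm Y$ and repeat, for $d=r-t,\dots,0$. At most $n$ sets $T$ occur in total. Define the failure events of each stage with the true higher-degree parts subtracted, and apply the union bound.
\end{proof}

\begin{theorem}\label{thm:threshold}
Consider a family of rate $R\in[0,1)$, with arbitrary twists, on a Pauli channel.
\begin{enumerate}
\item If $\limsup\Lambda<1$, then $F\ge1-\exp(-2^{c\sqrt m})$ for some $c>0$ and all large $m$.
\item If $\liminf\Lambda>1$, then $F\to0$.
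\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\epsilon\in(0,1/2)$ with $|\Lambda-1|\ge2\epsilon$ for large $m$. Let $\sigma=(1-R)/2$, so that $\sigma_s\ge\sigma$ for large $m$. Put $t=\lfloor\epsilon\sigma\sqrt m/2\rfloor$, $\gamma=\epsilon\sigma/2$ and $r=m-1-s$. By~\eqref{eq:step} and Lemma~\ref{lem:rank}, every pattern satisfies
\begin{align*}
\rho_{s-t}(V)&\ge(1-\epsilon)\rho_s(V),\\
\rho_{s+t}(V)&\le(1+\epsilon)\rho_s(V),\\
\epsilon\rho_s(V)&\ge\gamma\dim V.
\end{align*}

In the first case, it follows that $\rho_{s-t}(V)\ge\cH(V)+\gamma\dim V$ for all $V$. Theorem~\ref{thm:suff}, with $C=g\cR(r)$ and $C^+=g\cR(r+t)$, then recovers the whole error from its syndrome with the stated probability.

In the second case, some $V\ne0$ has $\cH(V)\ge\rho_{s+t}(V)+\gamma\dim V$. The code $g\cR(r-t)$ has minimum distance $2^{s+t+1}\to\infty$. By Theorem~\ref{thm:nec}, its probability of correct decoding tends to $0$. If $F\ge\delta>0$ along a subsequence, Lemma~\ref{lem:deg} would make that probability tend to $1$ there.
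\end{proof}

\subsection{Universal twists}

The load is a maximum over all patterns and depends on the channel. We now bound it by the efficiency, which depends only on the code.

\begin{theorem}\label{thm:eff}
For every twist, $\beta_s$ lies in $[1/2,1]$ and is nonincreasing in $s$. For every Pauli channel, with $H=H(P)$,
\begin{equation}\label{eq:load}
H\le\sigma_s\Lambda\le H+\Big(\frac1{\beta_s}-1\Big)(2h_*-H)^+\le\frac H{\beta_s}.
\end{equation}
There is a line $L$ such that $\sigma_s\Lambda=H/\beta_s$ for every channel supported on $L$. Consequently, a family of rate $R\in[0,1)$ is universal if and only if $\beta_s\to1$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rank} gives the monotonicity and $\beta_s\ge1/2$. Every pattern has $\rho_s(V)\le n\sigma_s$. Taking $V=L^\Omega$ gives $\beta_s\le1$, and taking $V=G^\Omega$ gives the first inequality in~\eqref{eq:load}.

Let $L$ be a line with $h(L)=h_*$, and put $\eta=(2h_*-H)^+$, so that $0\le\eta\le H$. By~\eqref{eq:sub}, the other two lines have $h\le\min(h_*,H-h_*)\le(H-\eta)/2$. Also $h_*\le(H+\eta)/2$. Thus all five subspaces $W\subseteq G$ satisfy
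\[
h(W)\le\eta\,1\{L\subseteq W\}+\frac{H-\eta}2\dim W.
\]
Given a pattern $V$, let $B=\{u:L\subseteq V_u\}$. Then $\rho_s(V)\ge\rho_s(L^B)\ge\beta_s\sigma_s|B|$. Summing over $u$ and using Lemma~\ref{lem:rank},
\begin{align*}
\cH(V)&\le\eta|B|+\frac{H-\eta}2\dim V\\
&\le\Big(\frac\eta{\beta_s}+H-\eta\Big)\frac{\rho_s(V)}{\sigma_s}.
\end{align*}
This proves~\eqref{eq:load}.

Now let $(L,B)$ attain the minimum that defines $\beta_s$. If $P$ is supported on $L$, then $\cH(L^B)=H|B|$, and so $\sigma_s\Lambda=H/\beta_s$.

If $\beta_s\to1$, then $\Lambda\to H/(1-R)$ on every channel, and Theorem~\ref{thm:threshold} gives universality. Otherwise, pass to a subsequence on which $\beta_s\le\beta<1$ and the minimizing line $L$ is fixed. Choose $P$ supported on $L$ with $\beta(1-R)<H(P)<1-R$. On this subsequence $\liminf\Lambda>1$, so $F\to0$.
\end{proof}

\begin{corollary}\label{cor:low}
Consider a family of rate $R\in[0,1)$ in which the entries of $g_u$ are polynomials in $u$ of degree $o(\sqrt m)$. Then $F\to1$ if~\eqref{eq:old} holds, and $F\to0$ if the reverse strict inequality holds. In particular, for equal components the region of~\cite{asau} is tight even under degenerate decoding.
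\end{corollary}

\begin{proof}
Since $\beta_s\ge1/2$, \eqref{eq:load} gives $H\le\sigma_s\Lambda\le\max(H,2h_*)$. If the entries have degree at most $d$, then $g\cR(s)\subseteq\cR(s+d)$. So $\rho_s(L^\Omega)\le n\sigma_{s+d}/2$ for every line, and $\Lambda\ge2h_*/\sigma_{s+d}$. By~\eqref{eq:step}, $\Lambda\to\max(H,2h_*)/(1-R)$, and Theorem~\ref{thm:threshold} applies.
\end{proof}

It remains to find twists of efficiency $1$. Identify $G$ with $\F_4$, and let $\omega$ be a primitive cube root of unity. Multiplication by $\omega$ permutes $X,Y,Z$ cyclically. Call a word \emph{pure} if it lies in $L^\Omega$ for some line $L$. A Boolean function $f$ has \emph{maximum algebraic immunity} if no nonzero word of $RM(s_0,m)$ vanishes on all of $f^{-1}(0)$ or on all of $f^{-1}(1)$.

\begin{theorem}\label{thm:maj}
Consider a family of rate $R\in[0,1)$ in which $g\cR(s_0)$ has no nonzero pure word. On every Pauli channel,
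\[
F\to\begin{cases}1&\text{if }R<1-H(P),\\0&\text{if }R>1-H(P).\end{cases}
\]
The twist $g_u=\omega^{f(u)}$, with $f:\Omega\to\{0,1\}$, satisfies the hypothesis if and only if $f$ has maximum algebraic immunity. This includes the majority function. The twist $g_u=\omega^{|u|}$, where $|u|$ is the Hamming weight, also satisfies the hypothesis.
\end{theorem}

\begin{proof}
By hypothesis,
\[
\rho_{s_0}(L^B)=|B|-\dim(g\cR(s_0)\cap L^B)=|B|
\]
for all $L$ and $B$. Hence $\beta_{s_0}=1$, and by monotonicity $\beta_s=1$ for all $s\le s_0$. By~\eqref{eq:load}, $\Lambda=H(P)/\sigma_s$ exactly. Theorem~\ref{thm:threshold} gives both limits.

Next, let $g_u=\omega^{f(u)}$ and $L=\{0,c\}$. Each word of $\cR(s_0)$ is uniquely of the form $a=a_0c+a_1\omega^{-1}c$ with $a_0,a_1\in RM(s_0,m)$. We have $ga\in L^\Omega$ exactly when $a_1$ vanishes on $f^{-1}(0)$ and $a_0$ vanishes on $f^{-1}(1)$. This proves the equivalence.

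That majority has maximum algebraic immunity is known~\cite{dms}, and the proof is short. A nonzero polynomial of degree at most $s_0$ equals $1$ at the indicator vector of any of its minimal monomials. That point has weight at most $s_0$. Complementing the variables gives such a point of weight at least $s_0+1$.

Finally, let $g_u=\omega^{|u|}$, and view $\cR(s_0)$ as the $\F_4$-valued polynomials of degree at most $s_0$. Suppose that $ga$ is pure. After scaling $a$, we may assume that $ga$ takes values in $\F_2$. It then equals its conjugate, which gives $a=g\bar a\in\cR(s_0)\cap g\cR(s_0)$. Smolensky's argument~\cite{smolensky} shows that this intersection is zero. The products $\prod_{j\in S}\omega^{u_j}$ span all functions over $\F_4$. Those with $|S|\le s_0$ lie in $\cR(s_0)$. The others equal $\omega^{|u|}\prod_{j\notin S}\omega^{-u_j}$ and lie in $g\cR(s_0)$. Each of the two spaces has half the full dimension, so their sum is direct.
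\end{proof}

\section{Discussion}

\subsection{The cost of a universal twist}

A twist preserves the rate, the distance and the stabilizer weights, and it conjugates transversal gates to transversal gates. By~\eqref{eq:load}, no twist shrinks the region~\eqref{eq:old}, and no twist exceeds the hashing bound.

The majority twist acts on half of the qubits, which is asymptotically the least possible. If $g_u$ is the identity on a set $B$, then $\rho_s(L^B)\le\dim RM(s,m)=n\sigma_s/2$. Hence $\beta_s\le n/(2|B|)$, and universality forces $|B|\le(1/2+o(1))n$.

\subsection{Remaining questions}

Our decoders use the law of the noise, and we have not shown that a single decoder serves a whole class of channels. The bounds are asymptotic, and we do not know at which lengths the gain from the twist becomes visible. Finally, Theorem~\ref{thm:mac} relies on the fact that a weight and its complement are perfectly anticorrelated. This is special to two users, and we leave open whether explicit interleavers give the full region for three or more.

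\end{document}
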